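# A chord proof of step-size dominance in parameterized improving hit-and-run

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ghate and Zabinsky studied improving hit-and-run with step-size density proportional to $|\lambda|^{-a}$. For a spherical program of radius $q$, with the iterate at distance $r$ from the optimum, they proved that $a=0$ is at least as likely to improve as any $a\le-1$, and as any $a\in(-1,0)$ when $r\le q/3$. We prove this theorem in a few lines by looking at a single chord, and extend $q/3$ to $3q/5$. We also give a short derivation of their exact formula for spherical programs, keeping the cutoff near $\lambda=0$ that the algorithm uses when $a>0$. For Lipschitz objectives on a ball, we prove their lower bound for $a=0$ in full. Their bound for $a=1$ is false as stated. We prove it with a factor $1/2$ when the target ball avoids the cutoff region.

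**Keywords:** global optimization; improving hit-and-run; step-size distribution; probability of improvement

## 1. Introduction

Consider the global optimization problem

$$(P)\qquad \min_{x\in S}f(x),$$

where $S\subset\mathbb R^n$ is a convex body and $n\ge2$. Improving hit-and-run (IHR) [10] draws a random line through the current point, samples a feasible point on that line, and moves there if the objective decreases. Its progress depends on how often the sampled point is an improvement.

Earlier work on this way of sampling concerns (i) its convergence and mixing [1,2,6,7]; (ii) the choice of direction [5]; and (iii) the choice of step-size [3,8]. Random step-sizes have also been analysed for Metropolis–Hastings algorithms [4]. The present paper belongs to the third group. Ghate and Smith [3] used step-size densities proportional to $|\lambda|^{-a}$ to construct Small World networks. Wang, Ghate and Zabinsky [8] brought these densities into IHR and proposed choosing $a$ by the probability of improvement.

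The main result of [8] on this choice is a dominance theorem for spherical programs [8, Theorem 3.4], restated below as Theorem 3.2. It gives conditions under which a negative $a$ cannot beat the uniform choice $a=0$. The only proof we know is the original one. It derives an exact formula [8, Theorem 3.1] by integrating in hyperspherical coordinates, computes the normalization constants, and compares the resulting trigonometric integrands through Bernoulli's inequality.

We also compare one direction at a time, and we meet the same two cases. The simplification is to take the improving part of the sampled line as the unit of length. The feasible chord becomes $[-t,1+t]$, and the chance of improving on it is

$$\frac1{(1+t)^{1-a}+t^{1-a}}.$$

The theorem then follows because powers of a number at least one are nondecreasing in the exponent. The exact formula, the angles and Bernoulli's inequality are not needed.

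Conditioning on the line also settles the other two theorems of [8]. The exact formula reduces to Pythagoras' theorem. The Lipschitz bounds [8, Theorem 3.7] need repair, because their proof integrates over a sector that need not be feasible. We prove the first bound as stated, and give a counterexample and a replacement for the second. Our claim of greater simplicity concerns the two spherical theorems.

Section 2 describes the algorithm. Section 3 treats spherical programs and then Lipschitz problems, and Section 4 concludes. The two longer proofs, both for the Lipschitz case, are in the appendices.

## 2. Parameterized IHR

Throughout, $S$ is the closed ball with centre $O$ and radius $q$, and $x_*$ is a minimizer of $f$. Fix a cutoff $0<\epsilon\le q$. For real $a$, put

$$w_a(\lambda)=\begin{cases}1&\text{if }a>0\text{ and }|\lambda|\le\epsilon,\\ |\lambda|^{-a}&\text{otherwise,}\end{cases}\qquad \mu_a(A)=\int_Aw_a(\lambda)\,d\lambda.$$

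One iteration of parameterized IHR [8] from $x\in S$ runs as follows.

**Step 1.** Draw a uniformly random unit vector $D$, and let $I=\{\lambda:x+\lambda D\in S\}$.

**Step 2.** Draw $\lambda\in I$ with density $w_a/\mu_a(I)$.

**Step 3.** Move to the candidate $x+\lambda D$ if its objective value is below $f(x)$. Otherwise stay at $x$.

Let $r=\|x-x_*\|>0$. For $0<s\le r$, let $P_a(s)$ be the probability that the candidate lies in the *target*, the open ball of radius $s$ about $x_*$. Writing $J=\{\lambda\in I:\|x+\lambda D-x_*\|<s\}$, Step 2 says that

$$P_a(s)=\mathbb E\left[\frac{\mu_a(J)}{\mu_a(I)}\right].\tag{1}$$

We ignore null sets of directions, such as those tangent to a given sphere at $x$.

The remaining notation is not used in the dominance theorem. Put $e=(x_*-x)/r$. The ratio in (1) is unchanged when $D$ is reversed, so we may write

$$D=e\cos\Theta+U\sin\Theta,\qquad 0\le\Theta\le\pi/2,$$

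where $U$ is a uniform unit vector perpendicular to $e$, independent of $\Theta$. The unit vectors at angle $\theta$ from $e$ form an $(n-2)$-sphere of radius $\sin\theta$. Hence $\Theta$ has density proportional to $\sin^{n-2}\theta$, namely

$$m(\theta)=\frac{2\sin^{n-2}\theta}{B\left(\frac{n-1}2,\frac12\right)},\tag{2}$$

where $B$ is the beta function. When $\Theta=\theta$, Pythagoras' theorem gives

$$\|x+\lambda D-x_*\|^2=(\lambda-r\cos\theta)^2+r^2\sin^2\theta.\tag{3}$$

So the line meets the target exactly when $r\sin\theta<s$, and it does so for $\rho_-<\lambda<\rho_+$, where

$$\rho_\pm=r\cos\theta\pm\sqrt{s^2-r^2\sin^2\theta},\qquad \rho_-\ge r-s\ge0.\tag{4}$$

## 3. The probability of improvement

### 3.1 Spherical programs

Following [8,10], call $(P)$ a *spherical program* if $x_*=O$ and $f(z)$ is a strictly increasing function of $\|z-x_*\|$. The probability of improvement is then $P_a(r)$. We begin with the exact formula, whose case $a=0$ goes back to [10].

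**Theorem 3.1** ([8, Theorem 3.1]). *For a spherical program, any real $a$ and $0<s\le r\le q$,*

$$P_a(s)=\int_0^{\arcsin(s/r)}\frac{\int_{\rho_-}^{\rho_+}w_a(\rho)\,d\rho}{\int_{-b_-}^{b_+}w_a(\lambda)\,d\lambda}\;m(\theta)\,d\theta,\qquad b_\pm=\sqrt{q^2-r^2\sin^2\theta}\pm r\cos\theta.\tag{5}$$

*Proof.* By (3), $I=[-b_-,b_+]$. The target lies in $S$, so $J=(\rho_-,\rho_+)$ when $r\sin\theta<s$, and $J$ is empty otherwise. Substitute in (1) and use (2). ∎

Integrating $w_a$ gives the simplified expressions of [8]. With $p=1-a$, the fraction in (5) is

$$\frac{\rho_+^p-\rho_-^p}{b_+^p+b_-^p}\quad(a\le0),\qquad \frac{\rho_+^p-\rho_-^p}{b_+^p+b_-^p-2\epsilon^p+2\epsilon p}\quad(0<a\ne1),\qquad \frac{\log(\rho_+/\rho_-)}{2\epsilon+\log\frac{q^2-r^2}{\epsilon^2}}\quad(a=1).$$

The last two assume $s+\epsilon\le r\le q-\epsilon$.

The formula printed in [8] has $\rho^{-a}$ in place of $w_a(\rho)$ in the numerator. The two agree if $a\le0$ or $s\le r-\epsilon$. In the remaining case the cutoff must be kept: for example, the printed integral diverges when $a\ge1$ and $s=r$.

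We now prove the main theorem directly from (1).

**Theorem 3.2** ([8, Theorem 3.4]). *Consider a spherical program with $0<r\le q$. If $a\le-1$, or if $-1<a<0$ and $r\le q/3$, then $P_0(r)\ge P_a(r)$. The inequality is strict unless $r=q$.*

*Proof.* Fix the sampled line. Its improving points form a chord of the ball of radius $r$ about $O$, with $x$ as one end. Its feasible points form a chord of the concentric ball $S$, so the two chords have the same midpoint.

Take the improving chord as the unit of length. This does not change the ratio in (1), because $w_a$ is a pure power for $a\le0$. Then $J=(0,1)$ and $I=[-t,1+t]$ for some $t\ge0$. With $p=1-a$,

$$\frac{\mu_a(J)}{\mu_a(I)}=\frac1{(1+t)^p+t^p},\qquad\frac{\mu_0(J)}{\mu_0(I)}=\frac1{1+2t}.\tag{6}$$

If $r=q$, then $t=0$ and both ratios are one. Suppose $r<q$. In the original units, the improving chord has length at most $2r$, and each of the two remaining pieces joins the inner sphere to the outer one. Hence

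$$t\ge\frac{q-r}{2r}>0.\tag{7}$$

If $a\le-1$, then $(1+t)^p\ge(1+t)^2>1+2t$. If $a<0$ and $r\le q/3$, then $t\ge1$, so $(1+t)^p+t^p>(1+t)+t$. In both cases the first ratio in (6) is smaller than the second. Averaging over the line finishes the proof. ∎

The same two formulas give a larger range of radii.

**Corollary 3.3.** *For a spherical program, $P_0(r)>P_a(r)$ whenever $a<0$ and $0<r\le3q/5$.*

*Proof.* By (7), $t\ge1/3$. Therefore

$$(1+t)\log(1+t)\ge\tfrac43\log\tfrac43>\exp(-1)\ge-t\log t.$$

For $y>0$ we have $y^p=y\exp((p-1)\log y)\ge y+(p-1)y\log y$. Adding the cases $y=1+t$ and $y=t$ gives $(1+t)^p+t^p>1+2t$. Apply (6) and average. ∎

### 3.2 Extension to Lipschitz problems

Now let $f$ have Lipschitz constant $L$, and let $x_*$ lie anywhere in the ball $S$. For a non-optimal $x$, put $s_x=(f(x)-f(x_*))/L$. Then $0<s_x\le r$, and each $z\in S$ with $\|z-x_*\|<s_x$ satisfies $f(z)<f(x_*)+Ls_x=f(x)$. The probability of improvement is therefore at least $P_a(s_x)$. This is the worst case argument used in [8], which goes back to Zabinsky and Smith [9].

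We seek lower bounds on $P_a(s)$ that do not involve the position of $x_*$. Put $r_o=\|x-O\|$ and, as in [8],

$$\hat C=\begin{cases}2\epsilon+\log\dfrac{q^2-r_o^2}{\epsilon^2},&r_o\le q-\epsilon,\\[2mm] \epsilon+q+\log\dfrac{q+r_o}{\epsilon},&q-\epsilon<r_o\le q.\end{cases}$$

**Lemma 3.4.** *Every feasible chord through $x$ satisfies $\mu_1(I)\le\hat C$.*

*Proof.* The point $x$ cuts the chord into two pieces. Their lengths lie in $[q-r_o,q+r_o]$ and have product $q^2-r_o^2$. If both lengths are at least $\epsilon$, then $\mu_1(I)=2\epsilon+\log((q^2-r_o^2)/\epsilon^2)$. This settles the case $r_o\le q-\epsilon$.

If $r_o>q-\epsilon$, the last expression is at most $2\epsilon+\log((q+r_o)/\epsilon)$. This quantity also bounds $\mu_1(I)$ when one piece is shorter than $\epsilon$, and it is at most $\hat C$ because $\epsilon\le q$. ∎

For $0<s\le r$, define

$$l=\frac s{2q},\qquad\alpha=\arcsin l,\qquad G(\theta)=\frac{\sqrt{l^2-\sin^2\theta}}{\cos\theta}\quad(0\le\theta<\alpha).$$

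**Theorem 3.5.** *Let $x,x_*$ lie in the ball $S$, and let $0<s\le r$. Then*

$$P_0(s)\ge\int_0^\alpha G(\theta)\,m(\theta)\,d\theta,\tag{8}$$

*with equality when $x$ and $x_*$ are the ends of a diameter. If $s\le r-\epsilon$, then also*

$$P_1(s)\ge\frac1{\hat C}\int_0^\alpha\log\frac1{1-G(\theta)}\;m(\theta)\,d\theta.\tag{9}$$

*Proof.* See Appendix 1.

An algorithm need not know $r$ to use (9). Whenever $s_x>\epsilon$, the choice $s=s_x-\epsilon$ satisfies the hypothesis.

To compare these bounds with those of [8], put

$$\theta_0=2\arcsin(l/2),\qquad\sigma(\theta)=\cos\theta-\sqrt{l^2-\sin^2\theta}=(1-G(\theta))\cos\theta,$$

$$W_0=\int_0^{\theta_0}l\,(1-\sigma)\,m\,d\theta,\qquad W_1=\frac1{\hat C}\int_0^{\theta_0}\log(1/\sigma)\,m\,d\theta.$$

Theorem 3.7 of [8] asserts that $P_0(s)\ge W_0$ and $P_1(s)\ge W_1$ for $s=s_x$. Since $\cos\theta_0=1-l^2/2$, we have $\theta_0<\alpha$ and

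$$G_0:=G(\theta_0)=\frac{1-\cos\theta_0}{\cos\theta_0}=\frac{l^2}{2-l^2}.\tag{10}$$

Also, $G^2=l^2-(1-l^2)\tan^2\theta$ is nonincreasing and concave, and hence so is $G$.

**Theorem 3.6.** *Let $x,x_*$ lie in the ball $S$, and let $0<s\le r$. Then $P_0(s)\ge W_0$. If $s\le r-\epsilon$, then also $P_1(s)\ge W_1/2$.*

*Proof.* See Appendix 2.

### 3.3 A counterexample

**Proposition 3.7.** *For every $n\ge2$, there are a Lipschitz problem on a ball and an iterate $x$ such that $P_1(s_x)<W_1$ for all sufficiently small $\epsilon$.*

*Proof.* Take $q=1/2$, and let $x$ and $x_*$ be the ends of a diameter. For $0<l<1$, let $f(z)=\min\{\|z-x_*\|,l\}$, so that $L=1$ and $s_x=l$.

For $\theta<\alpha$ we have $I=[0,\cos\theta]$ and $J=(\sigma,\cos\theta]$. For small $\epsilon$, this gives $\mu_1(J)=-\log(1-G)$ and $\mu_1(I)=\epsilon+\log(\cos\theta/\epsilon)$. Thus $\hat C/\mu_1(I)\to1$ uniformly on $[0,\alpha)$ as $\epsilon\to0$, and

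$$\hat C\,\bigl(W_1-P_1(s_x)\bigr)\longrightarrow\int_0^{\theta_0}\log\frac1{\cos\theta}\;m\,d\theta-\int_{\theta_0}^{\alpha}\log\frac1{1-G}\;m\,d\theta.$$

Fix $n$ and let $l$ be small. The first integral is at least a positive constant times $l^{n+1}$, since $\theta_0\ge l$ and $\log(1/\cos\theta)\ge\theta^2/2$. In the second, $\alpha-\theta_0=O(l^3)$, $G\le G_0=O(l^2)$ and $m=O(l^{n-2})$, so the integral is $O(l^{n+3})$. The limit is therefore positive for small $l$. ∎

In this example the sphere of radius $r$ about $x$ meets $S$ only at $x_*$. So the feasible arc asserted in [8, Lemma A.1], on which the original proofs of both bounds rest, does not exist.

## 4. Conclusions

On a spherical program, the chance of improving along a given line depends, for each $a\le0$, on one ratio of lengths. This proves the dominance theorem of [8] without computing the overall probability of improvement, and widens its range from $r\le q/3$ to $r\le3q/5$. For a target of given radius centred anywhere in a feasible ball, the uniform step is least likely to hit it when the iterate and the centre of the target are antipodal. That fact yields the Lipschitz bound of [8] for $a=0$. For $a=1$, inequality (9) replaces the published bound when $s\le r-\epsilon$.

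## Appendix 1. Proof of Theorem 3.5

For a direction $d$, let $R=\max I$ and $F=|J|/|I|$. When $s<r$, also let $\Lambda=\int_Jd\lambda/\lambda$. By (1), $P_0(s)=\mathbb E F$. If $s\le r-\epsilon$, then $\mu_1(J)=\Lambda$ by (4), and Lemma 3.4 gives $P_1(s)\ge\mathbb E\Lambda/\hat C$. Both $F$ and $\Lambda$ are scale invariant, so in bounding them we may take $2q=1$ and $s=l$.

**Moving the target to the boundary.** Put $H=\sqrt{l^2-r^2\sin^2\theta}$. When $J$ is nonempty, (4) gives

$$|J|=\min\{2H,\;R-\rho_-\},\qquad\Lambda=\log\left(1+\frac{|J|}{\rho_-}\right).$$

Slide $x_*$ away from $x$ in the direction $e$. Then $I$ is unchanged, $H$ decreases and $\rho_-=r\cos\theta-H$ increases. So neither $F$ nor $\Lambda$ increases, and an empty $J$ stays empty. We may therefore assume $x_*\in\partial S$.

**Two facts about exit points.** Fix $0<\theta<\alpha$ and a unit vector $u\perp e$. Consider the mirror directions $d_\pm=e\cos\theta\pm u\sin\theta$, and let $Z_\pm=x+R_\pm d_\pm$ be the points where they leave $S$. We claim that

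$$\|Z_\pm-x_*\|\le\sin\theta,\qquad R_++R_-\ge2r\cos\theta.\tag{A1}$$

For the first inequality, let $Y$ be the other end of the chord through $x$ that ends at $Z=Z_\pm$. The triangle $YZx_*$ is inscribed in a plane section of $\partial S$, which is a circle of diameter at most one. Since $x$ lies between $Y$ and $Z$, the angle at $Y$ is at most $\theta$. The law of sines gives $\|Z-x_*\|\le\sin\theta$.

For the second, shrink $S$ towards $x_*$ until its boundary passes through $x$. The resulting ball lies in $S$ and has both $x$ and $x_*$ on its boundary. Let $x+v$ be the point opposite $x$ on this ball. The line $x+\lambda d$ meets its boundary at $\lambda=0$ and $\lambda=\langle v,d\rangle$. Hence $\langle v,e\rangle=r$ and $R_\pm\ge\langle v,d_\pm\rangle$. Adding the last two inequalities proves the claim.

**Averaging the pair.** Put $\tau_\pm=R_\pm-r\cos\theta$ and $K=\sqrt{1-r^2\sin^2\theta}\ge H$. Since $\sin\theta<l$, (A1) places both exit points in the target. Thus $|\tau_\pm|<H$ and $J_\pm=(\rho_-,R_\pm]$, which has length $H+\tau_\pm$. Every point of $S$ is within distance one of $x_*$, so (3) gives $|I_\pm|\le K+\tau_\pm$.

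The function $(H+\tau)/(K+\tau)$ is positive and nondecreasing on $(-H,H)$, and $\tau_-\ge-\tau_+$ by (A1). Therefore

$$F_+F_-\ge\frac{H+\tau_+}{K+\tau_+}\cdot\frac{H-\tau_+}{K-\tau_+}=\frac{l^2-\|Z_+-x_*\|^2}{1-\|Z_+-x_*\|^2}\ge\frac{l^2-\sin^2\theta}{1-\sin^2\theta}=G^2.$$

It follows that $(F_++F_-)/2\ge G$. Since $U$ and $-U$ have the same distribution, averaging over $U$ and $\Theta$ proves (8).

When $s<r$, the inequality $R_\pm\le|I_\pm|$ gives

$$\Lambda_\pm=-\log\left(1-\frac{|J_\pm|}{R_\pm}\right)\ge-\log(1-F_\pm).$$

The function $-\log(1-y)$ is convex and increasing, so $(\Lambda_++\Lambda_-)/2\ge-\log(1-G)$. Averaging proves (9).

Finally, let $x$ and $x_*$ be the ends of a diameter. Then $I=[0,\cos\theta]$, while $|J|=\sqrt{l^2-\sin^2\theta}$ for $\theta<\alpha$ and $J$ is empty otherwise. So (8) is an equality. ∎

## Appendix 2. Proof of Theorem 3.6

**The case $a=0$.** By (8), it suffices to show that

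$$\int_0^{\theta_0}\bigl(l(1-\sigma)-G\bigr)\,m\,d\theta\le\int_{\theta_0}^\alpha G\,m\,d\theta.\tag{A2}$$

Put $\kappa=l\cos\theta_0<1$. For $\theta\le\theta_0$ we have $l\sigma\ge\kappa(1-G)$, and so

$$l(1-\sigma)-G\le\Delta(\theta):=l-\kappa-(1-\kappa)G(\theta).$$

The function $\Delta$ is convex, and $\Delta(0)=-\kappa(1-l)\le0$. By (10), $l-\kappa=\kappa G_0$, so $\Delta(\theta_0)=(2\kappa-1)G_0$. Since $\sin y/y$ decreases on $(0,\pi/2]$,

$$2\kappa=\sin(2\theta_0)\,\frac{\sin\alpha}{\sin\theta_0}\le\frac\alpha{\theta_0}.$$

Convexity now gives $\Delta(\theta)\le\theta\,(\alpha-\theta_0)\,G_0/\theta_0^2$ on $[0,\theta_0]$. As $m$ is nondecreasing, the left side of (A2) is at most

$$\tfrac12\,m(\theta_0)\,G_0\,(\alpha-\theta_0).$$

The right side is at least this quantity. Indeed, on $[\theta_0,\alpha)$ we have $m\ge m(\theta_0)$, and the nonnegative concave function $G$ lies above the segment from $(\theta_0,G_0)$ to $(\alpha,0)$. This proves (A2).

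**The case $a=1$.** For $\theta\le\theta_0$, (10) gives $G\ge G_0\ge1-\cos\theta_0\ge1-\cos\theta$. Hence $\sigma=(1-G)\cos\theta\ge(1-G)^2$, that is,

$$\log\frac1{1-G}\ge\frac12\log\frac1\sigma.$$

Integrating against $m$ over $[0,\theta_0]$ and applying (9) gives $P_1(s)\ge W_1/2$. ∎
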